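\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}

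\title{A Level-Shifted Newton Method with Order-Optimal Convergence Radius\\
for Nondegenerate Ground States of Nonlinear Eigenvector Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Werner and Bai proved that a basis-aligned Newton iteration converges
quadratically near a nondegenerate solution of a unitarily invariant nonlinear
eigenvalue problem with eigenvector dependency (NEPv). The neighborhood can,
however, be very small. Let $\mu>0$ be a lower bound for the linearized operator
at the solution, and let $L\ge\mu$ bound the derivatives of the nonlinearity. We
show that the iteration can converge to a wrong subspace from a distance
$O(\mu/L)$. We then enlarge the radius of convergence to $c\sqrt{\mu/L}$,
provided that the NEPv derives from a $C^4$ energy and the solution minimizes
that energy. The method takes $\mu$ and $L$ as input. It performs one
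level-shifted self-consistent field step and about $\log_2\log_2(2L/\mu)$
level-shifted Newton steps, followed by unshifted steps that converge
quadratically. All constants are absolute. They do not depend on the dimensions,
on the norm of the matrix, or on the eigengap, which may vanish. The radius is
optimal up to a constant factor: for small $\mu/L$, every deterministic method
started within a distance $C\sqrt{\mu/L}$ needs, in the worst case, a number of
evaluations exponential in the dimension to gain one digit.
\end{abstract}

\noindent\textbf{Keywords:} eigenvector nonlinearity, Newton's method, SCF
iteration, level shifting, radius of convergence

\section{Introduction}

Let $\FF$ be the real or the complex field, and let $H$ map each
$X\in\FF^{n,k}$ with orthonormal columns to a Hermitian matrix of order $n$. We
study the nonlinear eigenvalue problem with eigenvector dependency (NEPv)
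\begin{equation}\label{eq:nepv}
H(X)X=X\Lambda,\qquad X^HX=I_k,
\end{equation}
in which $\Lambda$ carries the $k$ smallest eigenvalues of $H(X)$. The function
$H$ is unitarily invariant, so it depends on $X$ only through the projector
$P=XX^H$. In Kohn--Sham and Gross--Pitaevskii models, and in many problems of
data analysis, $H$ is the gradient of an energy $f(P)$. The solution of interest
is then a \emph{ground state}, that is, a minimizer of $f$.

The usual solver is the self-consistent field (SCF) iteration. Its local rate is
in general linear and can deteriorate as the eigengap closes \cite{BLL,CKL}.
Derivative-based alternatives include Riemannian Newton methods \cite{APS,ZBJ}
and Jacobian-based eigenvector iterations \cite{HH,JU}. For general $H$, Lu,
Werner and Bai \cite{LWB} recently introduced a basis-aligned Newton update.
Their Theorem~1 assumes a positive eigengap, a Lipschitz continuous derivative of
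$H$, and a self-adjoint positive definite linearization $\QQ_*$ at the solution
$X_*$. It states that the correction equation is nonsingular and that the update
squares the error, once that error is small enough.

This paper determines how small the error has to be. Let $\mu$ be a lower bound
for $\QQ_*$, and let $L$ bound the derivatives of the nonlinearity. The classical
radius of convergence of Newton's method is proportional to the smallest singular
value of the Jacobian \cite{TW}; see \cite{DPM} for the theory on manifolds. Here
this means a radius of order $\mu/L$ at best, and the region of quadratic
convergence known for cubic regularization has the same scale \cite{NP}.
Analyses based on error bounds \cite{LW,RB} address a different question, namely
the asymptotic rate at degenerate solutions.

The larger scale $\sqrt{\mu/L}$ is known in two other settings. One is the
Gauss--Newton method for an explicitly given sum of squares with zero residual
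\cite{Deu}. The other is third-order methods for strongly convex functions
\cite{DN}. In the convex case, the third derivative is controlled by the second
and the fourth \cite{Nes1}, and Nesterov \cite{Nes2} used this to implement such
methods with second derivatives only. Neither setting covers the NEPv. No sum of
squares is given, and the Hessian of the energy on the Grassmann manifold can be
indefinite at a distance $O(\mu/L)$ from the ground state, even if $f$ is convex
in $P$. To our knowledge, a radius of order $\sqrt{\mu/L}$ has not been
established for a Newton method for NEPv.

\paragraph{Contributions.}
We sharpen \cite[Theorem~1]{LWB} as follows. The first two results concern a
ground state with $\QQ_*\succeq\mu I$, where $0<\mu\le L$ and $L$ bounds the
derivatives of $f$ of orders two to four. They need no eigengap, and their
constants are absolute.
\begin{itemize}
\item The update of \cite{LWB}, with $\Lambda$ equal to the Rayleigh quotient,
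converges quadratically on an explicit ellipsoid around the ground state. This
ellipsoid is larger by the factor $\sqrt{L/\mu}$ than the one obtained from a
Lipschitz bound alone (Theorem~\ref{thm:plain}).
\item A short sequence of level shifts extends convergence to a whole ball of
radius $c\sqrt{\mu/L}$ (Theorem~\ref{thm:main}). Given $\mu$ and $L$, an error
$\tau$ is reached with one linear eigenproblem and at most
$\log_2\log_2(2L/\mu)+\log_2\log_2(1/\tau)+2$ correction equations. Only $H$ and
its first derivative are evaluated.
\item For small $\mu/L$, the unshifted iteration can fail at a distance
$3\mu/L$ (Proposition~\ref{prop:plain}). At a distance $C\sqrt{\mu/L}$, every
deterministic method needs exponentially many evaluations in the worst case
(Theorem~\ref{thm:lower}). Both statements hold already for real problems with
$k=1$.
\end{itemize}
Theorems~\ref{thm:plain} and~\ref{thm:main} also hold without any energy and
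without self-adjointness, with $\mu/L$ in place of $\sqrt{\mu/L}$.

\paragraph{Organization.}
Section~\ref{sec:method} states the assumptions and the algorithm.
Section~\ref{sec:analysis} contains the convergence analysis, and
Section~\ref{sec:optimal} proves the two negative results.
Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $\UU^{n,k}=\{X\in\FF^{n,k}:X^HX=I_k\}$,
$\ip{A}{B}=\mathrm{Re}\tr(A^HB)$ and $\orth(A)=A(A^HA)^{-1/2}$. The spectral and
Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Derivatives $\DD^j$ are taken
over $\RR$, and their norms are the multilinear norms induced by $\|\cdot\|_F$.
With $\Theta(X,Y)$ the diagonal matrix of canonical angles, we set
$\dist(X,Y)=\|\Theta(X,Y)\|_F$, so that $\|XX^H-YY^H\|_F\le\sqrt2\dist(X,Y)$. A
\emph{projector} is always orthogonal and of rank $k$. The letters $c$ and $C$
denote small and large positive absolute constants that may change from line to
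line.

\section{Basis-Aligned Newton Iteration with Level Shifts}\label{sec:method}

\subsection{Setting and Assumptions}

Fix a solution $(X_*,\Lambda_*)$ of \eqref{eq:nepv}, and complete $X_*$ to a
unitary matrix $[X_*,X_\perp]$. Set
\[
P_*=X_*X_*^H,\qquad H_*=H(X_*),\qquad \Lambda_\perp=X_\perp^HH_*X_\perp .
\]
The eigengap $\delta=\lambda_{k+1}(H_*)-\lambda_k(H_*)$ may be zero. As in
\cite{BLL,LWB}, the linearization at $X_*$ is
\[
\QQ_*(Z)=X_\perp^H\,\DD H(X_*)[X_\perp Z]\,X_*+\Lambda_\perp Z-Z\Lambda_*,
\qquad Z\in\FF^{n-k,k}.
\]
Let $\BB$ be the set of Hermitian matrices $P$ with $\|P-P_*\|_F<1$.

\begin{assumption}\label{ass:basic}
There are constants $0<\mu\le L$ with the following properties.
\begin{enumerate}[(i)]
\item $H(X)=\HH(XX^H)$ whenever $XX^H\in\BB$, where $\HH$ is a differentiable
Hermitian-valued function on $\BB$ with $\|\DD\HH(P)\|\le L$ and
$\|\DD\HH(P)-\DD\HH(P')\|\le L\|P-P'\|_F$.
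\item $\ip{Z}{\QQ_*(Z)}\ge\mu\|Z\|_F^2$ for all $Z$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Ground state]\label{ass:ground}
$\HH=\nabla f$ for a real function $f\in C^4(\BB)$ with $\|\DD^4f\|\le L$, and
$f(P)\ge f(P_*)$ for all projectors $P\in\BB$.
\end{assumption}

Every problem that satisfies \cite[Assumption~1]{LWB} agrees near $X_*$ with one
that satisfies Assumption~\ref{ass:basic}. Indeed, take
$\HH(P)=H_*+\chi(P)\bigl(H(\orth(PX_*))-H_*\bigr)$, where $\chi$ is a smooth
cutoff equal to one near $P_*$. The constant $L$ measures only the nonlinearity
and places no bound on $\|H_*\|$. The inequality in Assumption~\ref{ass:ground}
holds at every global minimizer.

We treat both cases together by setting
\begin{equation}\label{eq:rho}
\varrho=\begin{cases}
\mu/L&\text{under Assumption~\ref{ass:basic}},\\
\sqrt{\mu/L}&\text{under Assumptions~\ref{ass:basic} and~\ref{ass:ground}},
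\end{cases}
\qquad\quad \beta=\frac{\sqrt\mu}{\varrho}.
\end{equation}
Thus $\beta=L/\sqrt\mu$ in the first case and $\beta=\sqrt L$ in the second. In
both cases $\beta\ge\sqrt L$.

\subsection{Shifted Correction Equation}

Given an initial guess $X_0\in\UU^{n,k}$ and a shift $\nu\ge0$, let
\[
H_\nu(X)=H(X)-\nu P_0,\qquad P_0=X_0X_0^H .
\]
We apply the basis-aligned update of \cite{LWB} to $H_\nu$. For $X\in\UU^{n,k}$,
put $\Lambda=X^HH_\nu(X)X$, solve
\begin{equation}\label{eq:correction}
\DD H(X)[E]X+H_\nu(X)E-E\Lambda-XD=X\Lambda-H_\nu(X)X,\qquad X^HE=0,
\end{equation}
for $(E,D)\in\FF^{n,k}\times\FF^{k,k}$, and define $\NN_\nu(X)=\orth(X+E)$. The
map $\NN_0$ is the update of \cite{LWB} with the Rayleigh quotient as $\Lambda$.
Replacing $X$ by $XQ$ with $Q$ unitary replaces $E$ by $EQ$, so $\NN_\nu$ acts on
subspaces.

\begin{algorithm}[ht]
\caption{Level-shifted basis-aligned Newton iteration}\label{alg}
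\begin{algorithmic}[1]
\REQUIRE $X_0\in\UU^{n,k}$, the functions $H$ and $\DD H$, bounds $0<\mu\le L$
\STATE Set $\nu_0=L$ and $m=\lceil\log_2\log_2(2L/\mu)\rceil$
\STATE Let $X_1$ be any orthonormal eigenbasis for the $k$ smallest eigenvalues
of $H_{\nu_0}(X_0)$
\FOR{$i=1,2,\dots$}
\STATE Set $\nu_i=\sqrt{\mu\,\nu_{i-1}}$ if $i\le m$, and $\nu_i=0$ otherwise
\STATE Compute $X_{i+1}=\NN_{\nu_i}(X_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~2 of Algorithm~\ref{alg} is an SCF step with the level shift of Saunders
and Hillier \cite{SH}. Keeping the anchor $X_0$ fixed while the shift decreases
is an idea from Bakushinskii's iteratively regularized Gauss--Newton method
\cite{Bak}. The shifted steps remove the error in the directions where $\QQ_*$ is
large and keep it bounded in the others. The main point of the analysis is that
the remaining error hardly perturbs the correction operator of a ground state.

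\section{Local Convergence Analysis}\label{sec:analysis}

Assumption~\ref{ass:basic} is in force throughout this section.

\subsection{Local Coordinates and Norms}

For $Z\in\FF^{n-k,k}$, let
\[
N_Z=X_\perp ZX_*^H,\qquad \Omega_Z=N_Z-N_Z^H,\qquad U_Z=\exp(\Omega_Z),\qquad
P_Z=U_ZP_*U_Z^H .
\]
We recall some standard facts \cite{EAS}. A subspace whose angles to
$\range(X_*)$ are all below $\pi/2$ equals $\range(U_ZX_*)$ for a unique $Z$ with
$\|Z\|<\pi/2$. We call $Z$ its \emph{coordinate}. The nonzero singular values of
$Z$ are the nonzero angles, so $\dist(U_ZX_*,X_*)=\|Z\|_F$. Moreover,
\begin{equation}\label{eq:trig}
X_\perp^HP_ZX_*=\tfrac12\sin(2Z),\qquad
\range(X_*+X_\perp W)=\range(U_{\arctan W}X_*).
\end{equation}
Here an odd function acts on the singular values. For small $Z$ it is given by
its power series in $Z$, $ZZ^HZ$, and so on.

We use two kinds of norms. The first is
\[
\|Z\|_\nu^2=\ip{Z}{\QQ_*(Z)}+\nu\|Z\|_F^2,\qquad \nu\ge0 .
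\]
The second makes the estimates independent of $\|H_*\|$. Put
$\lambda=\lambda_k(H_*)$ and $\Gamma=(I+|H_*-\lambda I|/L)^{1/2}$, where
$|\cdot|$ is the matrix absolute value. For $A\in\FF^{n,n}$ and
$Z\in\FF^{n-k,k}$, define
\[
\tn{A}=\max\{\|\Gamma A\|_F,\|A\Gamma\|_F\},\qquad \tn{Z}=\tn{N_Z}.
\]
Since $\Gamma\succeq I$ and $|H_*-\lambda I|\preceq L\Gamma^2$, we have
\begin{equation}\label{eq:algebra}
\|A\|_F\le\tn{A}=\tn{A^H},\qquad \tn{AB}\le\tn{A}\,\tn{B},\qquad
|\ip{A}{(H_*-\lambda I)B}|\le L\,\tn{A}\,\tn{B}.
\end{equation}
Since $\Gamma$ commutes with $P_*$, multiplication by $P_*$ or $I-P_*$ on either
side does not increase $\tn{\cdot}$.

\begin{lemma}\label{lem:norms}
Let $0\le\nu\le L$ and $t=\max\{\mu,\nu\}$. Then
$t\,\tn{Z}^2\le3\|Z\|_\nu^2$ and $\|Z\|_\nu^2\le3L\,\tn{Z}^2$.
\end{lemma}

\begin{proof}
The numbers $s_1=\tr\bigl(Z^H(\Lambda_\perp-\lambda I)Z\bigr)$ and
$s_2=\tr\bigl(Z(\lambda I-\Lambda_*)Z^H\bigr)$ are nonnegative, and
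$\tn{Z}^2=\|Z\|_F^2+\max\{s_1,s_2\}/L$. With $\widehat Z=N_Z+N_Z^H$,
\[
\|Z\|_0^2=s_1+s_2+\tfrac12\ip{\widehat Z}{\DD\HH(P_*)[\widehat Z]},
\]
and the last term has modulus at most $L\|Z\|_F^2$. Hence
$\tn{Z}^2\le2\|Z\|_F^2+\|Z\|_0^2/L$ and $\|Z\|_0^2\le2L\,\tn{Z}^2$. Both claims
follow, because $t\|Z\|_F^2\le\|Z\|_\nu^2$ and $t\le L$.
\end{proof}

\begin{lemma}\label{lem:coord}
\begin{enumerate}[(a)]
\item Let $P$ be a projector with $\tn{P-P_*}\le c$, and let $B=X_\perp^HPX_*$.
Then the coordinate $Z$ of $\range(P)$ satisfies $\tn{Z-B}\le C\tn{B}^3$ and
$\tn{Z}\le C\tn{P-P_*}$.
\item If $\omega=\tn{Z}+\tn{W}\le c$, then $S=U_ZP_WU_Z^H$ satisfies
$\tn{S-P_*}\le C\omega$ and $\tn{X_\perp^HSX_*-Z-W}\le C\omega^3$. The same
statement holds with $\|\cdot\|_F$ in place of $\tn{\cdot}$ throughout.
\item If $\omega=\tn{Z}+\tn{W}\le c$, then the coordinates of
$\range(U_ZU_WX_*)$ and of $\range(U_Z(X_*+X_\perp W))$ differ from $Z+W$ by at
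most $C\omega^3$ in $\tn{\cdot}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $N_B=(I-P_*)(P-P_*)P_*$, so $\tn{B}\le\tn{P-P_*}$. All angles are
below $\pi/4$, so \eqref{eq:trig} gives $Z=\frac12\arcsin(2B)$. The bounds follow
from the power series, using $N_{BB^HB}=N_BN_B^HN_B$ and \eqref{eq:algebra}.

(b) Expand the four exponentials in $S$. A term of degree $j\ge1$ is a product of
one factor $P_*$ and $j$ factors $\pm\Omega_Z$ or $\pm\Omega_W$. By
\eqref{eq:algebra}, the terms of degree $j$ have total norm at most
$(4\omega)^j/j!$. Terms of even degree are block diagonal in the basis
$[X_*,X_\perp]$. The terms of degree one add up to $N_{Z+W}+N_{Z+W}^H$. This
proves both bounds, and the argument also applies with $\Gamma=I$.

(c) The first claim follows from (a) and (b). The second follows from the first
and \eqref{eq:trig}, since $\tn{\arctan W-W}\le C\tn{W}^3$.
\end{proof}

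\subsection{Variation of the Correction Operator}

At $X=U_ZX_*$ we use the complementary basis $Y=U_ZX_\perp$. In these bases, the
residual and the unshifted correction operator are
\[
R(Z)=Y^HH(X)X,\qquad
\QQ_Z(V)=Y^H\,\DD H(X)[YV]\,X+Y^HH(X)YV-VX^HH(X)X .
\]
We have $R(0)=0$ and $\QQ_0=\QQ_*$. Along the curve $s\mapsto sZ$, the bases
satisfy $\dot X=YZ$ and $\dot Y=-XZ^H$. Therefore
$\frac{d}{ds}R(sZ)=\QQ_{sZ}(Z)$, and
\begin{equation}\label{eq:residual}
R(Z)=\int_0^1\QQ_{sZ}(Z)\,ds .
\end{equation}

The next lemma is the only place where minimality is used. It rests on the
classical observation that the cubic term of a nonnegative function is controlled
by its quadratic and quartic terms, as in the work of Fefferman and Phong
\cite{FP}. We need a polarized form of this fact in two different norms.

\begin{lemma}\label{lem:key}
Let $\beta$ be as in \eqref{eq:rho}. For $\tn{Z}\le c$ and all $V,W$,
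\begin{equation}\label{eq:key}
\begin{aligned}
|\ip{W}{(\QQ_Z-\QQ_*)(V)}|\le{}&C\beta\Bigl(\|Z\|_0\,\tn{V}\,\tn{W}
+\tn{Z}\,\|V\|_0\,\tn{W}+\tn{Z}\,\tn{V}\,\|W\|_0\Bigr)\\
&+CL\,\tn{Z}^2\,\tn{V}\,\tn{W}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Write $U=U_Z$ and $\widehat V=U(N_V+N_V^H)U^H$, and define $\widehat W$ likewise.
Let $G=(H_*-\lambda I)+(\HH(P_Z)-H_*)$. Since
$\DD H(X)[YV]=\DD\HH(P_Z)[\widehat V]$, we have
\begin{equation}\label{eq:form}
\ip{W}{\QQ_Z(V)}=\tfrac12\ip{\widehat W}{\DD\HH(P_Z)[\widehat V]}
+\ip{UN_W}{GUN_V}-\ip{UN_W^H}{GUN_V^H}.
\end{equation}
The terms containing $\lambda$ cancel.

The matrices $P_Z-P_*$, $UN_V$, $UN_V^H$ and $\widehat V$ are exponential series
in $\Omega_Z$. Measure both $Z$ and these matrices in $\tn{\cdot}$. By
\eqref{eq:algebra}, on $\tn{Z}\le c$ the first matrix and its first two
derivatives in $Z$ are bounded by $C$. For the other three the bound is
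$C\tn{V}$. Also $P_Z\in\BB$. The constant part of $G$ is controlled by the last
inequality in \eqref{eq:algebra}, and its other part by
Assumption~\ref{ass:basic}(i). The product and chain rules now show that
\eqref{eq:form} is Lipschitz in $Z$ with constant $CL\,\tn{V}\,\tn{W}$.
Lemma~\ref{lem:norms} gives $\tn{Z}\le\sqrt{3/\mu}\,\|Z\|_0$, so \eqref{eq:key}
holds with $\beta=L/\sqrt\mu$.

Now let Assumption~\ref{ass:ground} hold. Then $\|\DD^j\HH\|\le L$ for $j=1,2,3$.
The same rules bound the second derivative of \eqref{eq:form} in $Z$ by
$CL\,\tn{V}\,\tn{W}$. Hence there is a trilinear form $T$ with
\begin{equation}\label{eq:taylor}
\bigl|\ip{W}{(\QQ_Z-\QQ_*)(V)}-T[Z,V,W]\bigr|\le CL\,\tn{Z}^2\,\tn{V}\,\tn{W}.
\end{equation}

We first show that $T$ is symmetric. It is symmetric in $V$ and $W$ by
\eqref{eq:form}. Let
\[
\Phi(Z,V)=\tfrac12\bigl(f(U_ZP_VU_Z^H)-f(P_*)\bigr),\qquad
\varphi(Z)=\Phi(Z,0).
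\]
Differentiating the bases as in the derivation of \eqref{eq:residual} gives
\begin{equation}\label{eq:hessian}
\frac{d}{ds}\Phi(Z,sV)\Big|_{s=0}=\ip{V}{R(Z)},\qquad
\frac{d^2}{ds^2}\Phi(Z,sV)\Big|_{s=0}=\ip{V}{\QQ_Z(V)}.
\end{equation}
In particular, $\DD\varphi(0)=0$. By Lemma~\ref{lem:coord}(c), the $C^4$ function
$\Phi(Z,V)-\varphi(Z+V)$ therefore vanishes to fourth order at the origin.
Comparing third derivatives gives $T[Z,V,V]=\DD^3\varphi(0)[Z,V,V]$. Thus
$T=\DD^3\varphi(0)$.

Next we bound $T$ on the diagonal. By \eqref{eq:hessian},
$\varphi(Z)=\int_0^1(1-s)\ip{Z}{\QQ_{sZ}(Z)}\,ds$. Let $\tn{V}=1$ and $|s|\le c$.
Minimality and \eqref{eq:taylor} yield
\[
0\le\varphi(sV)\le\frac{s^2}{2}\|V\|_0^2+\frac{s^3}{6}T[V,V,V]+CLs^4 .
\]
By Lemma~\ref{lem:norms}, both values $s=\pm c\|V\|_0/\sqrt{3L}$ are admissible.
They give $|T[V,V,V]|\le C\sqrt L\,\|V\|_0$. By homogeneity,
\begin{equation}\label{eq:cubic}
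|T[V,V,V]|\le C\sqrt L\,\|V\|_0\,\tn{V}^2\qquad\text{for all }V.
\end{equation}

Finally, let $\tn{Z}=\tn{V}=\tn{W}=1$. We have the polarization identity
\[
T[Z,V,W]=\frac1{24}\sum_{a,b=\pm1}ab\;T[V_{ab},V_{ab},V_{ab}],\qquad
V_{ab}=Z+aV+bW,
\]
in which $\tn{V_{ab}}\le3$. So \eqref{eq:cubic} gives
$|T[Z,V,W]|\le C\sqrt L\,(\|Z\|_0+\|V\|_0+\|W\|_0)$. Rescale the three arguments
separately and use \eqref{eq:taylor}. This proves \eqref{eq:key} with
$\beta=\sqrt L$.
\end{proof}

\subsection{A Single Newton Step}

Let $\theta_0=\dist(X_0,X_*)$. With $X$ and $Y$ as above, write $E=YW$ and
multiply \eqref{eq:correction} by $Y^H$. This gives
\begin{equation}\label{eq:reduced}
\MM(W)=-R(Z)+\nu\,Y^HP_0X,\qquad \MM=\QQ_Z+\nu\mathcal A,\qquad
\mathcal A(W)=WX^HP_0X-Y^HP_0YW .
\end{equation}
The remaining block of \eqref{eq:correction} determines $D$. Hence the correction
equation is nonsingular if and only if $\MM$ is.

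\begin{lemma}\label{lem:step}
There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property.
Let $0\le\nu\le L$, $t=\max\{\mu,\nu\}$ and $\theta_0\le c_1\sqrt{\mu/L}$.
Suppose that the coordinate $Z$ of $X$ satisfies
$\varepsilon:=\beta\|Z\|_\nu/t\le c_1$. Then
\begin{equation}\label{eq:coercive}
\tfrac12\|V\|_\nu^2\le\ip{V}{\MM(V)}\le\tfrac32\|V\|_\nu^2\qquad\text{for all }V,
\end{equation}
and the coordinate $Z_+$ of $\NN_\nu(X)$ satisfies
\begin{equation}\label{eq:step}
\|Z_+\|_\nu\le C_1\bigl(\sqrt\nu\,\theta_0+\varepsilon\sqrt t\,\tn{Z}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:norms} and $\beta\ge\sqrt L\ge\sqrt t$ give
\begin{equation}\label{eq:small}
\beta\|Z\|_0\le\varepsilon t,\qquad
\sqrt L\,\tn{Z}\le\beta\tn{Z}\le\varepsilon\sqrt{3t},\qquad
\tn{Z}\le\sqrt3\,\varepsilon .
\end{equation}
Insert these bounds into \eqref{eq:key}, together with
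$\tn{\cdot}\le\sqrt{3/t}\,\|\cdot\|_\nu$. For $0\le s\le1$ we obtain
\begin{align}
|\ip{V}{(\QQ_{sZ}-\QQ_*)(V)}|&\le C\varepsilon\,\|V\|_\nu^2,\label{eq:b1}\\
|\ip{V}{(\QQ_{sZ}-\QQ_*)(Z)}|&\le C\varepsilon\sqrt t\,\tn{Z}\,\|V\|_\nu .
\label{eq:b2}
\end{align}
For \eqref{eq:b2}, note that every term of \eqref{eq:key} contains a factor
$\tn{Z}$ when two of its arguments are multiples of $Z$.

Let $Z_0$ be the coordinate of $X_0$, and let $\omega=\|Z\|_F+\theta_0$. Apply
Lemma~\ref{lem:coord}(b) in the Frobenius norm to
$U_Z^HP_0U_Z=U_{-Z}P_{Z_0}U_{-Z}^H$. It gives
\[
\|\mathcal A(V)-V\|_F\le C\omega\|V\|_F,\qquad
\|Y^HP_0X-(Z_0-Z)\|_F\le C\omega^3 .
\]
The first bound and \eqref{eq:b1} prove \eqref{eq:coercive} for small $c_1$. The
two bounds together give
\[
\|\mathcal A(Z)+Y^HP_0X\|_F\le\theta_0+C\omega^2
\le C(\theta_0+\varepsilon\,\tn{Z}).
\]
By \eqref{eq:residual} and \eqref{eq:reduced},
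\[
\MM(Z+W)=\int_0^1(\QQ_Z-\QQ_{sZ})(Z)\,ds+\nu\bigl(\mathcal A(Z)+Y^HP_0X\bigr).
\]
Take the inner product with $Z+W$. Use \eqref{eq:coercive} on the left, and
\eqref{eq:b2} and $\sqrt\nu\,\|\cdot\|_F\le\|\cdot\|_\nu$ on the right. The
result is
\begin{equation}\label{eq:ZW}
\|Z+W\|_\nu\le C\bigl(\sqrt\nu\,\theta_0+\varepsilon\sqrt t\,\tn{Z}\bigr).
\end{equation}

It remains to pass from $Z+W$ to $Z_+$. Put $\vartheta=\theta_0\sqrt{\nu/t}$. By
\eqref{eq:ZW} and Lemma~\ref{lem:norms}, $\tn{W}\le C(\tn{Z}+\vartheta)$. Since
$X+E=U_Z(X_*+X_\perp W)$, Lemmas~\ref{lem:norms} and~\ref{lem:coord}(c) give
\[
\|Z_+-Z-W\|_\nu\le C\sqrt L\,(\tn{Z}+\vartheta)^3
\le C\sqrt L\,(\tn{Z}^2+\vartheta^2).
\]
Here $\sqrt L\,\tn{Z}^2\le\varepsilon\sqrt{3t}\,\tn{Z}$ by \eqref{eq:small}.
Moreover $\sqrt L\,\vartheta\le\sqrt\mu\le\sqrt t$, so
$\sqrt L\,\vartheta^2\le\sqrt\nu\,\theta_0$. Adding \eqref{eq:ZW} proves
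\eqref{eq:step}.
\end{proof}

For $X$ with coordinate $Z$, define the error
\[
\eta(X)=\Bigl(\ip{Z}{\QQ_*(Z)}/\mu\Bigr)^{1/2}\ \ge\ \dist(X,X_*).
\]

\begin{theorem}[Quadratic convergence without shifts]\label{thm:plain}
Let Assumption~\ref{ass:basic} hold, and let $\varrho$ be as in \eqref{eq:rho}.
There are absolute constants $c_2>0$ and $C_2\ge1$ such that, if
$\eta(X)\le c_2\varrho$, the correction equation \eqref{eq:correction} with
$\nu=0$ is nonsingular and
\[
\eta(\NN_0(X))\le C_2\,\frac{\eta(X)^2}{\varrho}\le\frac12\,\eta(X).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $\nu=0$ and $X_0=X_*$. Then $t=\mu$ and
$\varepsilon=\eta(X)/\varrho$. Lemma~\ref{lem:norms} turns \eqref{eq:step} into
$\|Z_+\|_0\le\sqrt3\,C_1\varepsilon\|Z\|_0$. Take $C_2=\max\{1,\sqrt3\,C_1\}$ and
$c_2=\min\{c_1,1/(2C_2)\}$.
\end{proof}

For a fixed problem, $\eta(X)$ is equivalent to $\|\Theta(X,X_*)\|$. The case
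$\varrho=\mu/L$ therefore recovers \cite[Theorem~1]{LWB} for the Rayleigh
quotient choice of $\Lambda$. At a ground state, both the size of the ellipsoid
and the quadratic constant improve by the factor $\sqrt{L/\mu}$. The ellipsoid is
still thin in the directions where $\QQ_*$ is large. The shifts remove this
restriction.

\subsection{Convergence of the Shifted Iteration}

\begin{theorem}[Radius of convergence]\label{thm:main}
Let Assumption~\ref{ass:basic} hold. Set $\varrho=\sqrt{\mu/L}$ if
Assumption~\ref{ass:ground} also holds, and $\varrho=\mu/L$ otherwise. There are
absolute constants $c_3,C_3>0$ with $c_3C_3\le1/2$ such that the following
statements hold whenever
\[
\theta_0=\dist(X_0,X_*)\le c_3\varrho .
\]
\begin{enumerate}[(a)]
\item All correction equations in Algorithm~\ref{alg} are nonsingular, and
$\dist(X_i,X_*)\le C_3\theta_0$ for all $i$.
\item For $i>m$ we have $\eta(X_{i+1})\le C_2\,\eta(X_i)^2/\varrho$, and
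\[
\dist(X_{m+1+j},X_*)\le\varrho\,\Bigl(\frac{C_3\theta_0}{\varrho}\Bigr)^{2^j},
\qquad j=0,1,2,\dots .
\]
\item For $0<\tau\le1/2$, an iterate with $\dist(X_i,X_*)\le\tau$ is obtained
from one linear eigenproblem and at most
$\log_2\log_2(2L/\mu)+\log_2\log_2(1/\tau)+2$ correction equations.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z_i$ denote the coordinate of $X_i$. We show that, for an absolute constant
$K$,
\begin{equation}\label{eq:invariant}
\|Z_{i+1}\|_{\nu_i}\le K\sqrt{\nu_i}\,\theta_0,\qquad 0\le i\le m .
\end{equation}

\emph{The SCF step.} Let $\Delta=X_1X_1^H-P_*$. Because $P_*+\Delta$ is a
projector, $\tr\Delta=0$ and
\[
\Delta^2=(I-P_*)\Delta(I-P_*)-P_*\Delta P_*,
\]
an identity familiar from Hartree--Fock theory \cite{BBHS}. Consequently
\[
\ip{H_*-LP_*}{\Delta}=\tr\bigl(|H_*-\lambda I|\Delta^2\bigr)
+\frac L2\|\Delta\|_F^2\ge\frac L2\tn{\Delta}^2 .
\]
The projector $X_1X_1^H$ minimizes $\ip{H(X_0)-LP_0}{P}$ over all projectors $P$,
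so $\ip{H(X_0)-LP_0}{\Delta}\le0$. Subtracting, we find
\[
\frac L2\tn{\Delta}^2\le\|H(X_0)-H_*-L(P_0-P_*)\|_F\,\|\Delta\|_F
\le2\sqrt2\,L\theta_0\,\tn{\Delta}.
\]
Lemmas~\ref{lem:coord}(a) and~\ref{lem:norms} now give
$\|Z_1\|_L\le C_0\sqrt L\,\theta_0$ with an absolute constant $C_0$. Thus
\eqref{eq:invariant} holds for $i=0$ with $K=\max\{1,C_0,2C_1\}$.

\emph{The shifted Newton steps.} Let $1\le i\le m$, and assume
\eqref{eq:invariant} for $i-1$. We have $\mu\le\nu_i\le\nu_{i-1}\le L$.
Lemma~\ref{lem:norms} with the shift $\nu_{i-1}$ gives
$\tn{Z_i}\le\sqrt3\,K\theta_0$. For the shift $\nu_i$ we have $t=\nu_i$ and
\[
\varepsilon=\frac{\beta\|Z_i\|_{\nu_i}}{\nu_i}
\le\frac{\beta K\sqrt{\nu_{i-1}}\,\theta_0}{\sqrt{\mu\,\nu_{i-1}}}
=\frac{K\theta_0}{\varrho}\le Kc_3 .
\]
Choose $c_3$ so that $Kc_3\le c_1$ and $\sqrt3\,K^2c_3\le1$. Since
$\varrho\le\sqrt{\mu/L}$, Lemma~\ref{lem:step} applies. The correction equation
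is nonsingular, and
\[
\|Z_{i+1}\|_{\nu_i}\le C_1\sqrt{\nu_i}\,\theta_0\,(1+\sqrt3\,K^2c_3)
\le K\sqrt{\nu_i}\,\theta_0 .
\]
This proves \eqref{eq:invariant}. In particular,
$\dist(X_i,X_*)\le K\theta_0$ for $i\le m+1$.

\emph{The unshifted steps.} We have $\nu_m=\mu(L/\mu)^{2^{-m}}\le2\mu$, so
\eqref{eq:invariant} gives $\eta(X_{m+1})\le\sqrt2\,K\theta_0$. Set
$C_3=\sqrt2\,KC_2$, and decrease $c_3$ until $\sqrt2\,Kc_3\le c_2$ and
$c_3C_3\le1/2$. Theorem~\ref{thm:plain} then applies to all later steps, and the
numbers $x_i=C_2\,\eta(X_i)/\varrho$ satisfy $x_{i+1}\le x_i^2$ for $i>m$. This
proves (a) and (b). For (c), take $j=\lceil\log_2\log_2(1/\tau)\rceil$ in (b),
and note that $X_{m+1+j}$ requires $m+j$ correction equations.
\end{proof}

For a convex energy, the eigengap alone supplies both nondegeneracy and
minimality.

\begin{corollary}\label{cor:convex}
Let $X_*$ solve \eqref{eq:nepv} with eigengap $\delta>0$, and suppose that
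$H(X)=\nabla f(XX^H)$, where $f\in C^4(\BB)$ is convex. Let $L\ge\delta$ bound
$\|\DD^jf\|$ on $\BB$ for $j=2,3,4$. Then Assumptions~\ref{ass:basic}
and~\ref{ass:ground} hold with $\mu=\delta$. Hence Theorem~\ref{thm:main} applies
to every $X_0$ with $\dist(X_0,X_*)\le c_3\sqrt{\delta/L}$.
\end{corollary}

\begin{proof}
In the notation of the proof of Lemma~\ref{lem:norms}, convexity gives
$\ip{Z}{\QQ_*(Z)}\ge s_1+s_2\ge\delta\|Z\|_F^2$. For a projector $P\in\BB$ it
gives $f(P)-f(P_*)\ge\ip{H_*}{P-P_*}$. This is nonnegative, because $P_*$ belongs
to the $k$ smallest eigenvalues of $H_*$.
\end{proof}

The corollary covers $H(X)=A+\Diag(M\diag(XX^H))$ for any Hermitian $A$ and any
real symmetric $M\succeq0$, with $L=\max\{\|M\|,\delta\}$. The model Kohn--Sham
problem and the Gross--Pitaevskii problem in \cite[Section~4]{LWB} are of this
form.

\begin{remark}[Unknown $\mu$]\label{rem:unknown}
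The same radius is attained without knowledge of $\mu$, at the price of more
shifted steps. Let $\mu_*$ be the minimum of $\ip{Z}{\QQ_*(Z)}$ over $\|Z\|_F=1$,
and take $\mu=\min\{\mu_*,L\}$ in the analysis. Use the shifts $\nu_i=2^{-i}L$.
In the induction above we then have $t\ge\sqrt{\mu\nu_i}$, and therefore
\[
\varepsilon\le\sqrt2\,K\theta_0/\varrho,\qquad
\sqrt t\,\tn{Z_i}\le\sqrt6\,K\sqrt{\nu_i}\,\theta_0 .
\]
So \eqref{eq:invariant} holds for all $i$, with a smaller absolute $c_3$. Switch
the shift off after the first Newton step whose operator satisfies
$\ip{V}{\MM(V)}\ge3\nu_i\|V\|_F^2$ for all $V$. By \eqref{eq:coercive}, this test
implies $\nu_i\le\mu$, and it is passed once $\nu_i\le\mu/5$. Thus
$\eta(X_{i+1})\le K\theta_0$ after at most $\lceil\log_2(5L/\mu)\rceil$ shifted
Newton steps, and Theorem~\ref{thm:plain} applies from there on.
\end{remark}

\section{Optimality of the Radius}\label{sec:optimal}

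In this section $\FF=\RR$ and $k=1$, and $e_1,\dots,e_n$ are the standard unit
vectors.

\subsection{Failure of the Unshifted Iteration}

The following example is a curved valley in the spirit of Rosenbrock's function
\cite{Ros}. For $n=3$, let
\begin{equation}\label{eq:example}
H(x)=A+(x^TBx)B,\qquad A=\Diag(0,\mu,\mu),\qquad
B=\tfrac12(e_1e_3^T+e_3e_1^T)-e_2e_2^T .
\end{equation}
The energy $f(P)=\ip{A}{P}+\frac12\ip{B}{P}^2$ is convex, and $x_*=e_1$ is a
solution with eigengap $\mu$. For $\mu\le3/2$, Corollary~\ref{cor:convex} applies
with $L=\|B\|_F^2=3/2$, and so does \cite[Theorem~1]{LWB}.

\begin{proposition}\label{prop:plain}
Let $\mu>0$ be sufficiently small. For the problem \eqref{eq:example}, there is a
nonempty open set of unit vectors within the distance $3\mu/L$ of $x_*$ from
which the iteration $x\mapsto\NN_0(x)$ converges to $\range(e_2)$. There is also
a vector at the distance $3\mu/L$ that an unshifted SCF step maps to $\pm e_2$.
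\end{proposition}

\begin{proof}
Note that $3\mu/L=2\mu$. The vector $e_2$ belongs to the simple largest
eigenvalue $1+\mu$ of $H(e_2)=A-B$, and $\DD H(e_2)[E]=0$ for $E\perp e_2$. The
map $\NN_0$ is the same for $H$ and $-H$. By Theorem~\ref{thm:plain} applied to
$-H$, the line $\range(e_2)$ attracts a neighborhood of itself.

Let $x(\theta,\psi)=(\cos\theta\cos\psi,\ \sin\psi,\ \sin\theta\cos\psi)^T$ and
$b=\sin\theta\cos\theta$. Then
\[
g(\theta,\psi):=\tfrac12f(xx^T)=\tfrac\mu2(1-\cos^2\theta\cos^2\psi)
+\tfrac14(b\cos^2\psi-\sin^2\psi)^2
\]
is even in $\psi$, and $q(\theta):=g_{\psi\psi}(\theta,0)=\mu\cos^2\theta-b-b^2$.
For small $\mu$, the function $q$ has a zero $\bar\theta\in(0,2\mu)$. At
$(\bar\theta,0)$ we have
\[
q'=-1+O(\mu),\qquad 0<g_\theta=O(\mu),\qquad g_{\theta\theta}=\tfrac12+O(\mu).
\]
Now fix $\mu$. By \eqref{eq:hessian}, the residual and the correction operator
are the gradient and the Hessian of $g$ on the sphere. In the orthonormal frame
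$\partial_\psi x$, $\partial_\theta x/\cos\psi$, they are
\[
\begin{bmatrix}q\psi+O(\psi^3)\\ g_\theta+O(\psi^2)\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}
q+O(\psi^2)&(q'+g_\theta)\psi+O(\psi^3)\\
(q'+g_\theta)\psi+O(\psi^3)&g_{\theta\theta}+O(\psi^2)
\end{bmatrix},
\]
with coefficients evaluated at $(\theta,0)$. For small $\psi\ne0$, the
determinant has a simple zero $\theta(\psi)=\bar\theta+O(\psi^2)$. A null vector
there is $\bigl(g_{\theta\theta}+O(\psi^2),\,-(q'+g_\theta)\psi+O(\psi^3)\bigr)$.
Its inner product with the residual is
$-g_\theta(q'+g_\theta)\psi+O(\psi^3)\ne0$. As $\theta\to\theta(\psi)$, the
correction therefore tends to infinity along the null vector, whose direction in
$\RR^3$ is $e_2+O(\psi)$.

Choose $\psi$ small, and then $\theta\ne\theta(\psi)$ close to $\theta(\psi)$.
The vector $x(\theta,\psi)$ has distance less than $2\mu$ from $x_*$, and $\NN_0$
maps it into the interior of the attracted neighborhood. By continuity, the same
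holds for all nearby vectors.

For the second claim, take $x=x(2\mu,0)$. Up to terms of order $\mu^3$, the
matrix $H(x)$ has the eigenvalue $-\mu$ with eigenvector $e_2$, and its other
eigenvalues are $\mu(1\pm\sqrt5)/2$. So $e_2$ belongs to the smallest one.
\end{proof}

\begin{remark}[The role of minimality]
Let $n=2$ and $f(P)=\mu P_{22}+\frac L3P_{12}^3$. Then $x_*=e_1$ satisfies
Assumption~\ref{ass:basic}. At $x=(\cos\theta,\sin\theta)^T$, the derivative of
the energy in $\theta$ is $\sin2\theta\,(\mu+\frac L8\sin4\theta)$. For small
$\mu/L$, there is thus a second solution of \eqref{eq:nepv} at a distance close
to $2\mu/L$. Under Assumption~\ref{ass:basic} alone, a method that leaves
solutions fixed cannot have a radius of larger order than $\mu/L$.
\end{remark}

\subsection{A Lower Bound for All Deterministic Methods}

A \emph{method with $N$ evaluations} receives $x_0$, $\mu$ and $L$. It chooses at
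most $N$ symmetric matrices, deterministically and adaptively. At each of them it
learns $f$ and all its derivatives, hence also $H$ and $\DD H$. It then returns a
unit vector $\widehat x$. All other computations, including eigenproblems and
linear systems, are free. The proof below adapts the hidden-bump construction
from global optimization \cite{NY}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_4,C_4>0$ with the following property. Let
$n\ge2$, $0<\mu\le c_4L$ and $r=C_4\sqrt{\mu/L}$. For every method with
$N\le2^{n-1}-2$ evaluations, started at $x_0=e_1$, there is a $C^\infty$ energy
with a unique minimizing projector $x_*x_*^T$ such that
Assumptions~\ref{ass:basic} and~\ref{ass:ground} hold, the eigengap is at least
$\mu/2$, and
\[
\dist(x_0,x_*)\le10r,\qquad \dist(\widehat x,x_*)>r .
\]
\end{theorem}

\begin{proof}
Fix a smooth nonincreasing function $\chi$ with $\chi(s)=1-s$ for $s\le1/2$ and
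$\chi(s)=0$ for $s\ge1$. For symmetric $P$, let $v(P)=(P_{21},\dots,P_{n1})^T$,
so that $\|v(P)\|\le\|P\|_F/\sqrt2$. For $a\in\RR^{n-1}$ with $\|a\|\le8r$,
define
\[
f_a(P)=\ip{A}{P}-300\,\mu r^2\,\chi\Bigl(\frac{\|v(P)-a\|^2}{r^2}\Bigr),
\qquad A=\mu(I-e_1e_1^T).
\]
For $j=2,3,4$ we have $\|\DD^jf_a\|\le C_4^2\mu r^{2-j}$, with a constant $C_4$
that depends only on $\chi$. This fixes $C_4$. We choose $c_4$ so that $r$ is
below a small absolute constant. Then $\|\DD^jf_a\|\le C_4^2\mu/r^2=L$.

We next locate the minimizer. Let $x=(\cos\theta,\ \sin\theta\,u^T)^T$ with
$\|u\|=1$ and $0\le\theta\le\pi/2$. Then $v(xx^T)=\frac12\sin(2\theta)\,u$ and
$x^TAx=\mu\sin^2\theta$. If $\theta>\pi/4$, replacing $\theta$ by $\pi/2-\theta$
keeps $v$ and lowers the energy. For $\theta\le\pi/4$, the vector $v$ determines
$x$, and the energy equals
\[
F(v)=\mu h(v)-300\,\mu r^2\chi(\|v-a\|^2/r^2),\qquad
h(v)=\tfrac12\Bigl(1-\sqrt{1-4\|v\|^2}\Bigr).
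\]
The function $h$ is convex, and $0\le h(v)\le2\|v\|^2$. Hence
$F(a)\le-172\,\mu r^2$, whereas $F(v)\ge-150\,\mu r^2$ when
$\|v-a\|^2\ge r^2/2$. On the ball $\|v-a\|^2<r^2/2$, the function $F$ equals
$\mu h(v)+300\,\mu\|v-a\|^2$ plus a constant, and so it is strongly convex. It
follows that $F$ has a unique minimizer $v_*$, which lies in this ball. Let $x_*$
be the corresponding unit vector. Its distance from $e_1$ is
$\theta_*\le\frac12\arcsin(18r)\le10r$.

At $x_*$, the map from the sphere to $v$ has smallest singular value
$\cos2\theta_*\ge1/2$. Since $\QQ_*$ is the Hessian of half the energy,
$\QQ_*\succeq75\,\mu I$. Stationarity gives
$600\,\mu(v_*-a)=-\mu\nabla h(v_*)=O(\mu r)$, and hence
$\|H(x_*)-A\|=O(\mu r)$. As a critical point, $x_*$ is an eigenvector of
$H(x_*)$, and its eigenvalue is $O(\mu r)$. For small $r$, this is the smallest
eigenvalue, and the eigengap is at least $\mu/2$. Thus every $f_a$ has the
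required properties.

Finally, choose a maximal set of centers $a$ in the ball $\|a\|\le8r$ with mutual
distances greater than $4r$. The closed balls of radius $4r$ around them cover
that ball, so there are at least $2^{n-1}$ centers. Run the method on the energy
$\ip{A}{P}$. Each evaluation point $P$ satisfies $\|v(P)-a\|\le2r$ for at most
one center, and the same is true of $P=\widehat x\widehat x^T$. Since
$N+1<2^{n-1}$, some center $a$ satisfies none of these inequalities. Near every
evaluation point, $f_a$ agrees with $\ip{A}{P}$, so the method returns the same
$\widehat x$ for $f_a$. For this energy,
$\dist(\widehat x,x_*)\ge\|v(\widehat x\widehat x^T)-v_*\|>r$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For nondegenerate ground states of $C^4$ energies, the distance $\sqrt{\mu/L}$
separates two regimes. Within a small multiple of it, one SCF step and a doubly
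logarithmic number of basis-aligned Newton corrections reach any given accuracy.
At a large multiple of it, deterministic methods need exponentially many
evaluations in the worst case. The level shifts are essential, since the
unshifted iteration can fail at a distance $O(\mu/L)$.

Our analysis assumes exact arithmetic and exact solution of the correction
equations. We have not optimized the absolute constants or tested the method
numerically. It would be useful to treat inexact Krylov solvers, and to combine
the doubly logarithmic count of Theorem~\ref{thm:main} with the adaptivity of
Remark~\ref{rem:unknown}. The energies in Theorem~\ref{thm:lower} are not convex,
and we do not know whether the radius in Corollary~\ref{cor:convex} can be
enlarged further.

\end{document}
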